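# Overidentification and Efficient Estimation in Potential Outcomes Models on Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive systems of potential outcomes in which each variable has an unobserved response type. A graph with hidden confounding determines which types are independent, and each type may obey support restrictions such as monotonicity. All variables may be continuous. We assume that densities are bounded above and away from zero, and we impose a condition on the support restrictions that holds automatically when no equation is overidentified by itself. For every graph, we find the tangent space of the model. Locally, the model's only analytic equality restrictions are the nested Markov constraints and an explicit family of linear restrictions. We derive the semiparametric efficiency bound for means under randomized interventions that the do-calculus identifies. We construct an estimator that attains the bound under uniform consistency and product rate conditions, together with overidentification tests. Under a stronger condition on the support restrictions, we also characterize all expectations of the types that are identified.

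## 1 Introduction

Causal identification relies on two kinds of assumptions. One kind restricts how a unit can respond, as monotonicity does in Imbens and Angrist (1994). The other states which responses are independent, and is usually recorded in a graph. Studies with mediators, sequential treatments, or several instruments use both. Either kind can restrict the distribution of the data, in which case the model is testable and simple estimators may waste information.

Navjeevan, Pinto, and Santos (2023), henceforth NPS, analyze the instrumental variables graph. They show that the range of one linear operator governs identification, and they compute efficiency bounds from submodels for the unobserved types. They also observe that their estimators need not be efficient when the model is overidentified. Their arguments require the model for the types to be convex. In a general graph it is not, because independence between unobserved types is a nonlinear restriction.

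This paper develops the corresponding theory for every acyclic graph with hidden confounding. Treatments, mediators, instruments, and outcomes may all be continuous. We require strict overlap, and a condition on each variable that is confounded, directly or through other variables, with one of its children (Assumption 2.2). There are three results.

First, we determine the tangent space (Theorem 3.1). It follows that the model has only two sources of local equality restrictions. One is the nested Markov property, which comprises conditional independence and Verma constraints. The other is a family of linear restrictions built from those that single equations impose. If no single equation imposes any, then shape restrictions on the responses leave efficiency bounds unchanged in every graph.

Second, we obtain the efficient influence function as the solution of a well-posed linear equation (Theorem 4.1). We give an estimator that attains the bound under rate conditions, whether or not the model is overidentified (Theorem 4.2). Its bias contains only products of errors in nuisance functions attached to independent groups of types. This extends double robustness to arbitrary graphs.

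Third, under the stronger Assumption 2.3, we extend the range criterion of NPS (Theorem 5.1). The expectation of a function of the types is identified exactly when that function is a limit of sums of products of functions in the ranges of their operator, applied to certain subsystems.

The proofs use coordinates in which the equality restrictions become linear. The main step moves a sign from a variable to one of its children. This lets the joint law of a larger group of types offset a change in the law of a smaller group, and it works on any state space.

The closest earlier result is due to Evans (2018). He proves that, for finite state spaces and unrestricted responses, a hidden variable model has the same dimension as the nested Markov model of Tian and Pearl (2002) and Richardson et al. (2023). Our first result is the counterpart for general state spaces and restricted responses. Our coordinates for observable densities adapt the discrete parametrization of Evans and Richardson (2019). Those for the types adapt Drton and Richardson (2008). The parity device in Lemma A.2 is related to constructions in Shpitser and Pearl (2008) and Evans (2018). Sachs et al. (2026) also derive inequality restrictions, for a class of discrete models.

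On efficiency, Rotnitzky and Smucler (2020) treat graphs without hidden variables. Bhattacharya, Nabi, and Shpitser (2022) treat a class of hidden variable graphs whose equality restrictions are ordinary conditional independences. Guo et al. (2025) exploit a Verma constraint in one graph. Jung, Tian, and Bareinboim (2021) construct doubly robust estimators of identified effects. To our knowledge, the efficiency bound for a general graph with continuous variables has not been derived. On identification, Goff (2024) gives necessary and sufficient conditions for discrete instruments, and Maiti, Plečko, and Bareinboim (2025) give a sound algorithm for graphs with monotonicity.

Section 2 sets up the model. Sections 3, 4, and 5 treat overidentification, estimation, and identification, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Model

Let $V$ be a finite set of variables. Directed edges form an acyclic graph on $V$, and $pa(A)$ denotes the parents of members of $A$. Bidirected edges mark confounding. We use the following terms.

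- Two sets are *separated* if they are disjoint and no bidirected edge joins them.
- *Connected sets* and *components* are nonempty and are defined by the bidirected edges within the set. The components of $V$ are its *districts*.
- The *heads* $H(A)$ are the members of $A$ that have no child in $A$.

Variable $v$ takes values in a standard Borel probability space $(\mathbf X_v,\nu_v)$, where $\nu_v$ is not a point mass. Its type $R_v$ takes values in another such space $(\mathbf R_v,\mu_v)$. A type $r$ assigns a potential outcome $r(x_{pa(v)})$ to each value of the parents, and this assignment is jointly measurable. We observe the solution $X$ of

$$X_v=R_v(X_{pa(v)}),\qquad v\in V. \tag{1}$$

Instruments and covariates are members of $V$. As in NPS, support restrictions are imposed through the known measures $\mu_v$. Write $\mu$ and $\nu$ for the product measures, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$.

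**Assumption 2.1.** *Under $\mu_v$, $R_v(x_{pa(v)})$ has a $\nu_v$-density $\pi_v(x_v|x_{pa(v)})$ that is bounded above and away from zero.*

The model $\mathcal Q$ consists of the distributions $Q$ of $R=(R_v)$ with two properties. The density $q=dQ/d\mu$ is bounded above and away from zero. Moreover, its marginals satisfy

$$q_{A\cup B}=q_Aq_B\quad\text{whenever $A$ and $B$ are separated.} \tag{2}$$

We also treat the usual hidden variable model. Fix sets $L_1,\dots,L_k$ of variables that are pairwise joined by bidirected edges, such that every bidirected edge lies in some $L_j$. We say $Q\in\mathcal Q^{\rm lat}$ if the types are independent given some independent $U_1,\dots,U_k$, and $R_v$ has a conditional $\mu_v$-density that depends only on $\{U_j:v\in L_j\}$. That density must be uniformly bounded above and away from zero. The state spaces of the $U_j$ are unrestricted. Clearly $\mathcal Q^{\rm lat}\subseteq\mathcal Q$.

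For $A\subseteq V$, consider the experiment that draws each variable $v\notin A$ independently from $\nu_v$ and solves (1) for the variables in $A$. Call the result $X^A$. When $R\sim\mu$, it has $\nu$-density $\pi_A\equiv\prod_{v\in A}\pi_v$. With expectations taken under $R\sim\mu$, define

$$\Upsilon_A\kappa\equiv E[\kappa(X^A)\mid R_A],\qquad K_Af(x)\equiv\pi_A(x)\,E[f(R_A)\mid X^A=x].$$

The map $\Upsilon_A$ is the operator of NPS for the subsystem $A$. It is bounded on $L^1$ and on $L^2$, and $K_A$ is its adjoint. Under $Q$, the density of $X^A$ is $p_A\equiv K_Aq_A$. The data have distribution $P$ with density $p\equiv p_V$.

Our estimation results concern parameters of the form

$$\theta=E_Q[\Upsilon_A\kappa]=\langle\kappa,p_A\rangle,\qquad\kappa\in L^2(\nu)\text{ known}. \tag{3}$$

For instance, suppose a set of treatments $D$ is randomized with density $\omega$. The mean of $\rho(X_Y)$ is then (3) with $\kappa=\rho\,\omega$. Here $A$ consists of $Y$ and its ancestors in the graph with $D$ deleted. The local average treatment effect is a ratio of two parameters of the form (3).

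To state the remaining assumptions, we attach two closed subspaces of $L^2(\nu)$ to each connected set $S$:

- $\mathcal H_S$ consists of the functions of $x_{S\cup pa(S)}$ that integrate to zero in $x_v$ for each $v\in H(S)$.
- $\mathcal K_S$ is the closed span of the products $\prod_{v\in S}K_vh_v$, where each $h_v$ is a bounded function of $R_v$ with $\mu_v$-mean zero.

Lemma A.1 shows that $\mathcal K_S\subseteq\mathcal H_S$. For a single variable, $\pi_v+\mathcal K_v$ is the closed affine hull of the conditional densities that equation $v$ can generate when it is unconfounded. We call equation $v$ *just identified* if $\mathcal K_v=\mathcal H_v$. Such an equation may impose inequalities, but it imposes no linear equalities.

**Assumption 2.2.** *For each $v$ with a child in its own district, there is a measurable $s_v:\mathbf X_v\to\{-1,1\}$ such that: (i) $\pi_v+\mathcal K_v$ contains bounded functions $\eta_v^+,\eta_v^-$ with $s_v\eta_v^\pm=\pm\eta_v^\pm$; (ii) $s_v\mathcal K_w\subseteq\mathcal K_w$ for each child $w$ of $v$ in that district.*

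The function $s_v$ cuts the range of $X_v$ in two. Part (i) says that the equalities imposed by equation $v$ permit $X_v$ to stay on either side of the cut. Part (ii) says that the equalities imposed by equation $w$ do not link the two sides. Both hold when all equations are just identified.

Section 5 uses a stronger version of this assumption.

**Assumption 2.3.** *For each $v$ with a child in its own district, there is a measurable $s_v:\mathbf X_v\to\{-1,1\}$ such that: (i) For each sign, there is a set of types of positive $\mu_v$-measure on which $s_v(r(x_{pa(v)}))$ has that sign for all $x_{pa(v)}$; (ii) For each child $w$ of $v$ in that district, there is a bounded operator $\Pi$ on $L^1(\mu_w)$ with $\Pi1=0$ such that $\Pi f-s_v(x_v)f$ is constant whenever $f=\rho(R_w(x_{pa(w)}))$ with $\rho$ bounded.*

Part (ii) holds if the responses of $w$ on the two sides of the cut are independent under $\mu_w$. One takes $\Pi$ to be the difference of the conditional expectations given each side. The two sides may still be dependent under $Q$.

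These assumptions have limits. They exclude one-sided noncompliance and unbounded density ratios. They also exclude support restrictions that link different types, which NPS allow in the instrumental variables graph.

### 2.1 Examples

**Example 2.1 (Instrumental variables).** Let $Z\to D\to Y$ and $D\leftrightarrow Y$, with $D$ finite. Let $\mu_D$ be any selection model that gives positive mass to the always-takers of each treatment. Threshold crossing and random utility models with a bounded continuous instrument are examples. Under $\mu_Y$, let the potential outcomes be independent with law $\nu_Y$. All three assumptions hold, whether or not the equation for $D$ is just identified. ∎

**Example 2.2 (Mediation).** Add a finite mediator $M$ with parents $(D,Z)$ and child $Y$, and allow any bidirected edges among $D$, $M$, and $Y$. Under $\mu_M$, let the maps $R_M(d,\cdot)$ be independent across $d$, each following a selection model as in Example 2.1. All three assumptions again hold. ∎

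**Example 2.3 (Smooth monotone responses).** Let $v$ and its parents take values in $[0,1]$ with Lebesgue measure, and let $\bar x$ be the average of the parents. Set $F_0=x_v-x_v(1-x_v)\bar x/2$. Choose smooth functions $\gamma_j$ with compact support in the open cube such that the $\partial\gamma_j/\partial x_v$ have dense span in $\mathcal H_v$. For small $\epsilon_j>0$, $F_j=F_0+\epsilon_j\gamma_j$ is a conditional distribution function that decreases in the parents and has density in $[1/4,7/4]$.

Let type $(j,u)$ respond with the $u$-quantile of $F_j$. Under $\mu_v$, give every $j\geq0$ positive probability and let $u$ be uniform. Every response is smooth and increasing in the parents. Yet $\mathcal K_v$ contains each $\partial\gamma_j/\partial x_v$, so the equation is just identified. Assumptions 2.1 and 2.2 hold for any graph built from such equations, with $\mu_v=\nu_v$ for variables without parents. ∎

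## 3 Overidentification

### 3.1 Two Key Lemmas

The *intrinsic* sets are defined recursively. Districts are intrinsic. If $S$ is intrinsic and $v\in H(S)$, then the components of $S\setminus v$ are intrinsic. We call a set *recoverable* if all its components are intrinsic. The do-calculus identifies the interventional distribution described after (3) exactly when the set $A$ is recoverable (Richardson et al., 2023).

A family of bounded functions $(f_A)$, indexed by the recoverable sets, is *consistent* if it satisfies two conditions.

- (C1) $f_A$ depends only on $x_{A\cup pa(A)}$ and is the product of the $f_C$ over the components $C$ of $A$. In particular $f_\emptyset=1$.
- (C2) $\int f_S\,d\nu_v=f_{S\setminus v}$ for every intrinsic $S$ and every $v\in H(S)$.

The *nested Markov model* $\mathcal P$ consists of the functions that are bounded away from zero and equal $f_V$ for some consistent family. We assign to such a family the coordinates

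$$\phi_S\equiv\sum_{B\subseteq H(S)}(-1)^{|B|}\,\pi_B\,f_{S\setminus B},\qquad S\text{ intrinsic}. \tag{4}$$

Let $\mathcal H\equiv\bigoplus_S\mathcal H_S$ and $\mathcal K\equiv\bigoplus_S\mathcal K_S$ be the external Hilbert sums over the intrinsic sets.

A *path* is a family of densities $f^t$, $0\le t<\epsilon$, that is uniformly bounded above and away from zero, and for which $(f^t-f^0)/t$ has an $L^2$ limit $\dot f$. Its *score* is $\dot f/f^0$. Under these bounds, this is differentiability in quadratic mean.

The first lemma identifies $\mathcal P$ with an open subset of a linear space.

**Lemma 3.1.** *Let Assumption 2.1 hold.*

*(i) Formula (4) is a bijection from the consistent families onto the bounded elements of $\mathcal H$. Its inverse $f_A=\Phi_A(\phi)$ is pointwise a polynomial in the $\phi_S$ and $\pi_v$. In each monomial the factors $\phi_S$ belong to pairwise separated sets.*

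*(ii) Each $p\in\mathcal P$ has unique coordinates $\phi=\Psi(p)$. The map $\Psi$ is a fixed finite sequence of partial integrations, sums, products, and quotients.*

*(iii) For $p\in\mathcal P$, set $D_A\xi\equiv\sum_S(\partial\Phi_A/\partial\phi_S)\,\xi_S$. There is a $c>0$ with $\|D_V\xi\|\ge c\|\xi\|$ for all $\xi\in\mathcal H$. Along any path in $\mathcal P$ through $p$, the coordinates have a derivative $\dot\phi\in\mathcal H$, and $\dot p=D_V\dot\phi$.*

The second lemma locates our model in these coordinates.

**Lemma 3.2.** *Let Assumption 2.1 hold.*

*(i) If Assumption 2.2 holds and $Q\in\mathcal Q$, then $(p_A)$ is consistent, $p\in\mathcal P$, and $\Psi(p)\in\mathcal K$.*

*(ii) If every equation is just identified, then Assumption 2.2 holds and $\mathcal K=\mathcal H$.*

*(iii) Assumption 2.3 implies Assumption 2.2.*

### 3.2 Main Result

Lemma 3.2 lists two testable implications, namely $p\in\mathcal P$ and $\Psi(p)\in\mathcal K$. The model also imposes inequalities, and with continuous variables these can leave it with empty interior. For example, an arbitrarily small perturbation can destroy monotonicity in a continuous instrument. The next theorem shows that the two listed implications nevertheless determine the tangent space.

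A *submodel* is a path $q^t$ in $\mathcal Q$. It induces the path $p^t=K_Vq^t$, and by its score we mean the score of that induced path.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $Q\in\mathcal Q$, and set*

$$T\equiv\{D_V\xi/p:\ \xi\in\mathcal K\}.$$

*Then $T$ is a closed subspace of $L^2(P)$, and:*

*(i) Every path through $p$ of densities generated by $\mathcal Q$ has its score in $T$.*

*(ii) The scores of submodels through $Q$ contain a dense linear subspace of $T$. If $Q\in\mathcal Q^{\rm lat}$, these submodels can be taken in $\mathcal Q^{\rm lat}$.*

Thus $T$ is the tangent space of both models. It depends on $Q$ only through $p$.

The theorem also rules out further equality restrictions. Consider a functional $F$ on the functions that are bounded above and away from zero. Call $F$ *analytic* if it is real analytic in the supremum norm and each of its derivatives is $L^2(\nu)$-continuous in each argument separately. An example is $\|J(p)\|^2$, where $J$ is built from partial integrations, sums, products, and division by terms bounded away from zero. Conditional independence and Verma constraints have this form.

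**Corollary 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose an analytic $F$ vanishes on all densities generated by $\mathcal Q$ (resp. $\mathcal Q^{\rm lat}$), and let $p$ be one of them. Then $F$ vanishes on $\{p'\in\mathcal P:\Psi(p')\in\mathcal K\}$ in a supremum-norm neighborhood of $p$.*

**Corollary 3.2.** *If Assumption 2.1 holds and every equation is just identified, then at each $Q\in\mathcal Q$ the space $T$ equals the tangent space of the nested Markov model.*

In the setting of Example 2.3, knowing that every response is smooth and monotone therefore yields no first-order gain in precision, whatever the graph.

**Remark 3.1.** Assumption 2.2 cannot be dropped. Let $D\to Y$ and $D\leftrightarrow Y$ with both variables binary, and allow only the two constant types for $Y$. Every positive law of $(D,Y)$ is then in the model, so the tangent space has dimension three. However, $\mathcal K$ has dimension two. ∎

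## 4 Estimation

### 4.1 Efficiency Bound

The efficiency bound at $Q$ is the supremum of $\dot\theta^2/E_P[s^2]$ over submodels through $Q$, where $s$ is the score. We set $0/0=0$. Define the information operator $\mathcal I$ on $\mathcal K$ by

$$\langle\mathcal I\xi,\zeta\rangle=\int\frac{(D_V\xi)(D_V\zeta)}{p}\,d\nu .$$

By Lemma 3.1(iii), $\mathcal I$ is self-adjoint and its spectrum lies in a compact subset of $(0,\infty)$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\theta$ be as in (3). The following statements hold in both $\mathcal Q$ and $\mathcal Q^{\rm lat}$.*

*(i) Suppose $A$ is recoverable. Let $b\in\mathcal K$ satisfy $\langle b,\zeta\rangle=\langle\kappa,D_A\zeta\rangle$ for all $\zeta\in\mathcal K$. Then $\theta$ is identified, its efficient influence function is $D_V(\mathcal I^{-1}b)/p$, and its efficiency bound is $\langle b,\mathcal I^{-1}b\rangle$.*

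*(ii) Suppose $A$ has a component $C$ that is not intrinsic, and $\kappa\,p_{A\setminus C}$ is not orthogonal to $\mathcal K_C$. Then the efficiency bound is infinite.*

Computing $\mathcal I^{-1}b$ requires no regularization. For small $\alpha>0$, the iteration $\xi\leftarrow\xi+\alpha(b-\mathcal I\xi)$ converges geometrically. When $\mathcal K=\mathcal H$, each step uses only multiplication and partial integration.

### 4.2 Estimators and Tests

One construction gives both efficient estimators and specification tests. Fix a recoverable $A$ and functions $\kappa,a\in L^2(\nu)$. Given bounded trial values $\hat\phi$, set $\hat p=\Phi_V(\hat\phi)$. Let $\hat D_A$ be the derivative of $\Phi_A$ at $\hat\phi$, and let $\hat c_A\equiv\Phi_A(\hat\phi)-\hat D_A\hat\phi$. Define $\hat\psi\equiv a+\hat D_V\hat\xi/\hat p$, where $\hat\xi\in\mathcal K$ solves

$$\langle\hat\psi,\hat D_V\zeta\rangle=\langle\kappa,\hat D_A\zeta\rangle\quad\text{for all }\zeta\in\mathcal K. \tag{5}$$

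By Lemma 3.1, the solution exists and is unique when $\hat\phi\in\mathcal H$ and $\hat p$ is bounded away from zero. The same is true when $\hat\phi$ is uniformly close to $\phi$. Write $\psi$ for the value of $\hat\psi$ at $\hat\phi=\phi$.

**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $Q\in\mathcal Q$, and let $\hat\psi\in L^2(\nu)$ solve (5). Then*

$$\Big|E_P[\hat\psi(X)]+\langle\kappa,\hat c_A\rangle-\langle\hat\psi,\hat c_V\rangle-\theta\Big|\le C_0\,(\|\kappa\|+\|\hat\psi\|)\sum_{S,S'}\big\|(\hat\phi_S-\phi_S)(\hat\phi_{S'}-\phi_{S'})\big\|.$$

*The sum runs over separated pairs of intrinsic sets. The constant $C_0$ depends only on the graph and on bounds for $\pi$, $\phi$, and $\hat\phi$.*

The moment condition is therefore exact whenever no two misspecified coordinates belong to separated sets. We turn it into an estimator by cross-fitting, as in Chernozhukov et al. (2018).

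Step 1. Split an i.i.d. sample $X_1,\dots,X_n$ into two halves.

Step 2. Estimate $\hat\phi$ on one half and solve (5).

Step 3. Average $\hat\psi(X_i)+\langle\kappa,\hat c_A\rangle-\langle\hat\psi,\hat c_V\rangle$ over the other half.

Step 4. Exchange the halves, and let $\hat\theta$ be the mean of the two results.

**Assumption 4.1.** *(i) $\|\hat\phi_S-\phi_S\|_\infty=o_P(1)$ for every intrinsic $S$; (ii) $\|(\hat\phi_S-\phi_S)(\hat\phi_{S'}-\phi_{S'})\|=o_P(n^{-1/2})$ for every separated pair of intrinsic sets.*

Both parts hold for $\hat\phi=\Psi(\tilde p)$ if $\tilde p$ is any density estimator with $\|\tilde p-p\|_\infty=o_P(n^{-1/4})$. The estimator $\tilde p$ need not satisfy the restrictions of the model.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2, and 4.1 hold, let $Q\in\mathcal Q$, and let $A$ be recoverable. Then*

$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi(X_i)-E_P[\psi(X)]\big)+o_P(1).$$

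*(i) If $a=0$, then $\psi$ is the efficient influence function, so $\hat\theta$ attains the efficiency bound.*

*(ii) If $\kappa=0$, then $\theta=0$ and $\psi$ is the residual from projecting $a$ on $T$ in $L^2(P)$.*

In case (ii), $\sqrt n\hat\theta$ is an asymptotically normal test statistic. Every mean-zero direction orthogonal to $T$ is the influence function of one such statistic. The family thus covers all local overidentification in the sense of Chen and Santos (2018). By the delta method, part (i) extends to ratios and other smooth functions of finitely many parameters.

### 4.3 Examples Revisited

**Example 2.1 (cont.)** The intrinsic sets are $\{Z\}$, $\{D\}$, and $\{D,Y\}$, and

$$p=(\pi_Z+\phi_Z)\,(\pi_Y\pi_D+\pi_Y\phi_D+\phi_{DY}).$$

Every separated pair involves $\{Z\}$. The bias in Lemma 4.1 is therefore the product of the error in the instrument density and the error in the conditional law of $(D,Y)$. This is the double robustness found by NPS. Here the estimator is also efficient when the selection model is overidentified. ∎

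**Example 2.3 (cont.)** Consider the "napkin" graph $W\to Z\to D\to Y$, with $W\leftrightarrow D$ and $W\leftrightarrow Y$. Formula (4) gives

$$p=(\pi_Z+\phi_Z)\big[\pi_W(\pi_D+\phi_D)(\pi_Y+\phi_Y)+\pi_Y\pi_D\phi_W+\pi_Y\phi_{WD}+\phi_{WDY}\big].$$

The density of $Y$ under an intervention on $D$ is $\pi_Y+\phi_Y$. The Verma constraint states that $\phi_Y$ does not depend on $x_Z$. Under Assumption 4.1, Theorem 4.2 uses this constraint efficiently with all four variables continuous. ∎

## 5 Identification

We now consider $E_Q[g(R)]$ for an arbitrary $g\in L^1(\mu)$. This class includes type probabilities and means of nested counterfactuals. We call the expectation *identified* if it is the same for any two members of $\mathcal Q$ that induce the same $P$.

Let $\mathcal R$ be the span of the products $\prod_i\Upsilon_{A_i}\kappa_i$, where the $A_i$ are pairwise separated recoverable sets and the $\kappa_i$ are bounded. Such a product has the identified expectation $\prod_i\langle\kappa_i,p_{A_i}\rangle$. Let $\tau$ be the weakest topology on $L^1(\mu)$ that makes $g\mapsto E_Q[g]$ continuous for every $Q\in\mathcal Q$.

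The key step is a change of coordinates for $Q$ that makes observational equivalence linear. Let $\mathcal B_A$ be the space of bounded functions of $R_A$ with $\mu$-mean zero in each coordinate. Let $\mathcal C(A)$ be the set of components of $A$. We give $\mathcal Q$ and $\mathcal B_A$ the supremum norm.

**Lemma 5.1.** *Let Assumptions 2.1 and 2.3 hold. There is a homeomorphism $Q\mapsto(\beta_C)$ from $\mathcal Q$ onto an open subset of $\prod_{C\text{ connected}}\mathcal B_C$ such that $\phi_S=K_S\beta_S$ for every intrinsic $S$. Moreover, there is a bounded operator $G$ on $L^1(\mu)$ such that*

$$E_Q[g]=\sum_{A\subseteq V}E_\mu\Big[Gg\prod_{C\in\mathcal C(A)}\beta_C\Big]. \tag{6}$$

**Theorem 5.1.** *Let Assumptions 2.1 and 2.3 hold, and let $g\in L^1(\mu)$. Then $E_Q[g(R)]$ is identified in $\mathcal Q$ if and only if $g$ lies in the $\tau$-closure of $\mathcal R$. Otherwise, every $Q$ in an open dense subset of $\mathcal Q$ is observationally equivalent to a member of $\mathcal Q$ with a different expectation.*

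**Example 2.2 (cont.)** Suppose the only bidirected edge is $D\leftrightarrow Y$. Then $\mathcal R$ contains the products $\Upsilon_{\{D,Y\}}\kappa\cdot\Upsilon_{\{M\}}\kappa'$. These multiply a function identified by instrumenting $D$ by a function of the mediator's response. The two factors may refer to different values of the treatment, as mediation parameters require. ∎

## 6 Conclusion

Under strict overlap and Assumption 2.2, the equality restrictions of a potential outcomes model on any causal graph are linear in explicit coordinates. This yields its tangent space, efficiency bounds, efficient estimators, and overidentification tests. Under Assumption 2.3, a similar change of coordinates characterizes identification. Our results do not cover models in which overlap fails or in which support restrictions link different types.

# Appendix

Throughout, $E_v$ integrates the coordinate $R_v$ against $\mu_v$, and $E_A=\prod_{v\in A}E_v$. A *product function* is a function $\prod_vf_v(R_v)$ with bounded factors. Their span is dense in $L^2$ and weak* dense in $L^\infty$.

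## A.1 Proofs for Section 3

**Proof of Lemma 3.1.** (i) Suppose $A$ is recoverable and $v\in H(A)$. Then $v$ is a head of its component, so $A\setminus v$ is recoverable. Under (C1), the factors of the other components do not depend on $x_v$. Hence (C2) for that one component gives $\int f_A\,d\nu_v=f_{A\setminus v}$.

Now let $(f_A)$ satisfy (C1), let $S$ be intrinsic, and let $v\in H(S)$. No $\pi_u$ with $u\in S\setminus v$ depends on $x_v$, and $\int\pi_v\,d\nu_v=1$. Pairing $B$ with $B\cup v$ in (4) gives

$$\int\phi_S\,d\nu_v=\sum_{B\subseteq H(S)\setminus v}(-1)^{|B|}\pi_B\Big(\int f_{S\setminus B}\,d\nu_v-f_{S\setminus(B\cup v)}\Big). \tag{A.1}$$

For a consistent family every bracket vanishes, so $\phi\in\mathcal H$.

Conversely, let $\phi\in\mathcal H$ be bounded. Solving (4) for $f_S$ and multiplying over components defines a unique family satisfying (C1), by recursion on size. Suppose (C2) holds for all intrinsic sets smaller than $S$. The brackets in (A.1) with $B\ne\emptyset$ then vanish, and so does the left side. The remaining bracket must vanish too, which is (C2) for $S$. The same recursion shows that each monomial of $\Phi_A$ involves pairwise separated subsets of $A$.

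(ii) Let $A$ be recoverable with $f_A$ bounded away from zero. Order $A$ topologically as $v_1,\dots,v_k$, and set $A_j=\{v_1,\dots,v_j\}$. Each $f_{A_j}$ is a partial integral of $f_A$. It also equals the product of the $f_{C\cap A_j}$ over the components $C$ of $A$. Telescoping gives

$$f_C=\prod_{j:\,v_j\in C}f_{A_j}/f_{A_{j-1}},$$

which is again bounded away from zero. Apply this first to $A=V$, and then to the sets $A=S\setminus v$ in the recursion that defines the intrinsic sets. This recovers every $f_S$ from $p$, and (4) then defines $\Psi$. The formula for $\Psi$ makes sense for any function bounded above and away from zero.

(iii) Each operation in $\Psi$ and $\Phi_V$ preserves uniform boundedness and $L^2$-differentiability, and obeys the usual rule of differentiation. For a product, write

$$\frac{f^tg^t-f^0g^0}{t}=\frac{f^t-f^0}{t}\,g^t+f^0\,\frac{g^t-g^0}{t},$$

and note that $\|\dot f(g^t-g^0)\|\to0$ by dominated convergence. Quotients are handled in the same way. Hence along any path in $\mathcal P$ we have $\dot\phi=\Psi'\dot p$ and $\dot p=D_V\dot\phi$.

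The operator $\Psi'$ is built from partial integrations and multiplications by bounded functions, so it is bounded on $L^2(\nu)$. For bounded $\xi\in\mathcal H$, the family $\Phi_V(\phi+t\xi)$ is a path in $\mathcal P$. Therefore $\xi=\Psi'D_V\xi$ and $\|\xi\|\le\|\Psi'\|\,\|D_V\xi\|$. Bounded elements are dense in $\mathcal H$, so this inequality holds on all of $\mathcal H$. ∎

**Proof of Lemma 3.2.** We first record that, for connected $S$,

$$\prod_{v\in S}\sigma_v\in\mathcal K_S\quad\text{whenever each $\sigma_v\in\mathcal K_v$ is bounded.} \tag{A.2}$$

To see this, replace the factors one at a time by $L^2$ approximations $K_vh_v$. At each step the other factors are bounded, so the error can be made arbitrarily small.

(i) Consistency follows from (2) and Lemma A.1. Since $K_V$ is positive and $K_V1=\pi_V$, the density $p$ is bounded away from zero. By Lemma A.1(i),

$$\phi_S=K_Su_S,\qquad u_S\equiv\sum_{B\subseteq H(S)}(-1)^{|B|}q_{S\setminus B}=\prod_{v\in H(S)}(I-E_v)\,q_S. \tag{A.3}$$

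The function $u_S$ is an $L^2$ limit of sums of product functions whose head factors have mean zero. It therefore suffices to show that $\prod_{v\in S}K_vf_v\in\mathcal K_S$ for such a product.

Each $v\in S\setminus H(S)$ has a child $w(v)\in S$. This child lies in the district of $v$ because $S$ is connected. Put $\eta_v=(\eta_v^++\eta_v^-)/2$. Then

$$K_vf_v-(E_vf_v)\,\eta_v\in\mathcal K_v,\qquad s_v\eta_v=(\eta_v^+-\eta_v^-)/2\in\mathcal K_v .$$

Hence $\prod_vK_vf_v$ is a linear combination of terms

$$\prod_{v\in B}\eta_v\prod_{v\in S\setminus B}\sigma_v=\prod_{v\in B}s_v\cdot\prod_{v\in B}(s_v\eta_v)\prod_{v\in S\setminus B}\sigma_v,$$

with $B\subseteq S\setminus H(S)$ and bounded $\sigma_v\in\mathcal K_v$. On the right, every $v\in S$ has a bounded factor in $\mathcal K_v$. Absorb each leading $s_v$ into the factor of $w(v)$. That factor stays in $\mathcal K_{w(v)}$ by Assumption 2.2(ii), so (A.2) applies.

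(ii) Choose any $s_v$ that takes both signs with positive $\nu_v$-probability. Set $\eta_v^\pm=1\{s_v=\pm1\}/\nu_v(s_v=\pm1)$. Assumption 2.2 then follows from $\mathcal K_v=\mathcal H_v$.

Next, $\mathcal H_S$ is the closed span of the products $\prod_{u\in S\cup pa(S)}a_u(x_u)$ with bounded factors and mean-zero head factors. For $u\in S\setminus H(S)$, write $a_u=e_u\cdot(a_u/e_u)$, where $e_u=\eta_u^+-\eta_u^-$. Assign $a_u/e_u$ to a child of $u$ in $S$. For $u\notin S$, assign $a_u$ to a child of $u$ in $S$. The factor of each $v\in S$ is now a bounded mean-zero function of $x_v$ times a bounded function of $x_{pa(v)}$. It lies in $\mathcal H_v=\mathcal K_v$, so (A.2) gives $\mathcal H_S\subseteq\mathcal K_S$.

(iii) Let $\lambda_v^\pm$ be the indicators of the two sets in Assumption 2.3(i), scaled to have mean one. Then $\eta_v^\pm=K_v\lambda_v^\pm$ satisfies Assumption 2.2(i). Let $M$ be the adjoint of $\Pi$, and let $h\in\mathcal B_w$. Integrating $Mh$ against $1$ and against $\rho(R_w(x_{pa(w)}))$ shows that

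$$Mh\in\mathcal B_w,\qquad K_wMh=s_vK_wh. \tag{A.4}$$

Taking closures gives Assumption 2.2(ii). ∎

**Proof of Theorem 3.1.** The space $T$ is closed by Lemma 3.1(iii). Along a path as in (i), Lemma 3.2 gives $\phi^t\in\mathcal K$, so $\dot\phi\in\mathcal K$. The score is $D_V\dot\phi/p$, which lies in $T$. Part (ii) follows from Lemma A.2, with $\mathcal U$ the family of all intrinsic sets. ∎

**Proof of Corollary 3.1.** For bounded $\xi\in\mathcal K$ near zero, set $f(\xi)=F(\Phi_V(\phi+\xi))$. By the chain rule, the derivatives of $f$ are $L^2$-continuous in each argument separately. Suppose the Taylor series of $f$ is nonzero, and let $f_d$ be its first nonzero homogeneous term.

Along the submodels of Lemma A.2, $\phi^t-\phi=t\dot\phi+O(t^2)$ in the supremum norm. Hence

$$0=f(\phi^t-\phi)=t^df_d(\dot\phi)+O(t^{d+1}).$$

Thus $f_d$ vanishes on a linear space of bounded elements that is dense in $\mathcal K$. By polarization, so does its symmetric $d$-linear form. Passing to the limit in one argument at a time, that form vanishes on all bounded elements of $\mathcal K$. This contradicts the choice of $f_d$, so $f=0$ near zero. The claim follows because $\Psi$ is continuous in the supremum norm. ∎

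**Proof of Corollary 3.2.** By Lemma 3.1, every path in $\mathcal P$ has score $D_V\xi/p$ with $\xi\in\mathcal H$, and every bounded $\xi$ occurs. By Lemma 3.2(ii), $\mathcal K=\mathcal H$. ∎

**Lemma A.1.** *Let Assumption 2.1 hold. Let $A$ and $B$ be disjoint, and let $f$ and $f'$ be bounded functions of $R_A$ and $R_B$. Then: (i) $K_{A\cup B}(ff')=K_Af\cdot K_Bf'$; (ii) $K_Af$ depends only on $x_{A\cup pa(A)}$; (iii) $\int K_Af\,d\nu_v=K_{A\setminus v}E_vf$ for $v\in H(A)$.*

*Proof.* For bounded $f_v$, let $k_v(x_v|x_{pa(v)})$ be a jointly measurable $\nu_v$-density of the signed measure $E_v[f_v1\{R_v(x_{pa(v)})\in\cdot\}]$. It is bounded and integrates to $E_vf_v$. Integrating out the types in reverse topological order gives

$$E\Big[\kappa(X^A)\prod_{v\in A}f_v\Big]=\int\kappa\prod_{v\in A}k_v\,d\nu .$$

Thus $K_A\prod f_v=\prod k_v$, which proves all three claims for product functions. Each $K_A$ is bounded on $L^2$, and both sides of (i) are continuous maps from $L^2\times L^2$ to $L^1$. The claims extend by density. ∎

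For the next lemma, let $C$ be connected and let $h=\prod_{v\in C}h_v$ with each $h_v\in\mathcal B_v$. The *move* $(C,h)$ of size $t$ replaces $q$ by $q+t\,h\,q_{V\setminus C}$.

**Lemma A.2.** *Let Assumptions 2.1 and 2.2 hold, and let $Q\in\mathcal Q$.*

*(i) A move changes $q_A$ by $t\,h\,q_{A\setminus C}$ if $C\subseteq A$, and leaves $q_A$ unchanged otherwise.*

*(ii) Applying finitely many moves $(C_i,h^i)$ in turn, with a common small size $t$, gives a submodel. It is polynomial in $t$ and has $\dot q=\sum_ih^iq_{V\setminus C_i}$. It stays in $\mathcal Q^{\rm lat}$ if it starts there.*

*(iii) Let $\mathcal U$ be a family of intrinsic sets that contains every intrinsic superset of its members. The derivatives $\dot\phi$ of these submodels, with all $C_i\in\mathcal U$, form a dense linear subspace of $\bigoplus_{S\in\mathcal U}\mathcal K_S$.*

*Proof.* (i) The case $C\subseteq A$ is immediate. Otherwise, integrate first over a coordinate in $C\setminus A$, in which $h$ has mean zero.

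(ii) Let $A$ and $B$ be separated. If $C\not\subseteq A\cup B$, then no term of (2) changes. If $C\subseteq A\cup B$, then connectedness places $C$ inside one of the two sets, say $A$. Both sides of (2) then change by $t\,h\,q_{A\setminus C}\,q_B$. So a move preserves (2), and a small move preserves the bounds on $q$. The formula for $\dot q$ follows by composing moves.

Now let $Q\in\mathcal Q^{\rm lat}$, with conditional densities $f_v$. Choose a spanning tree of $C$. For each edge of the tree, draw an independent fair sign and append it to a $U_j$ whose set $L_j$ contains that edge. Let $\chi_v$ be the product of the signs on the tree edges at $v$. For $v\in C$, replace $f_v$ by

$$f_v+t^{1/|C|}\chi_vh_v .$$

For small $t$ this is a valid conditional density. For $B\subseteq C$, the mean of $\prod_{v\in B}\chi_v$ is zero unless no tree edge leaves $B$, that is, unless $B=\emptyset$ or $B=C$. Expanding the product of the conditional densities therefore gives the joint density $q+t\,h\,q_{V\setminus C}$.

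(iii) By (A.3), $\dot\phi$ is linear in $\dot q$. By (ii), the derivatives therefore form a linear space. Consider a single move $(S,h)$ with $S\in\mathcal U$. By (i) and (A.3), it has $\dot\phi_S=K_Sh$, and it has $\dot\phi_{S'}=0$ unless $S'\supseteq S$. By Lemma 3.2, $\dot\phi_{S'}\in\mathcal K_{S'}$ for every $S'$. So the space lies in $\bigoplus_{S\in\mathcal U}\mathcal K_S$.

We prove density by downward induction on $|S|$. Suppose the closure of the space contains the summand $\mathcal K_{S'}$ for every intrinsic $S'\supsetneq S$. Subtracting those coordinates from $\dot\phi$ leaves the vector whose only nonzero coordinate is $K_Sh$. Such vectors have dense span in the summand $\mathcal K_S$. ∎

## A.2 Proofs for Section 4

**Proof of Theorem 4.1.** (i) We have $\theta=\langle\kappa,\Phi_A(\Psi(p))\rangle$, so $\theta$ is identified. Put $\psi=D_V(\mathcal I^{-1}b)/p$, which lies in $T$. Along a submodel with score $s=D_V\dot\phi/p$,

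$$\dot\theta=\langle\kappa,D_A\dot\phi\rangle=\langle b,\dot\phi\rangle=E_P[\psi s].$$

The scores are dense in $T$. Hence $\psi$ is the efficient influence function, and the bound is $E_P[\psi^2]=\langle b,\mathcal I^{-1}b\rangle$.

(ii) By hypothesis there is a move $(C,h)$ with $\langle\kappa,p_{A\setminus C}K_Ch\rangle=1$. By Lemmas A.1(i) and A.2(i), it has $\dot\theta=1$. Let $\mathcal U$ be the family of intrinsic sets that contain $C$. The derivative $\dot\phi$ of this move lies in $\bigoplus_{S\in\mathcal U}\mathcal K_S$. By Lemma A.2(iii), adding moves at sets in $\mathcal U$ can make $\|\dot\phi\|$ arbitrarily small.

Each $S\in\mathcal U$ is connected and strictly contains the component $C$ of $A$, so $S\not\subseteq A$. The added moves therefore leave $q_A$ unchanged. We obtain submodels with $\dot\theta=1$ and arbitrarily small scores. ∎

**Proof of Lemma 4.1.** Write $p_A=\hat c_A+\hat D_A\phi+r_A$, where $r_A$ is the remainder in the linear expansion of $\Phi_A$ about $\hat\phi$. Define $r_V$ in the same way. By Lemma 3.1(i), each term of $r_A$ and $r_V$ is a bounded function times $(\hat\phi_S-\phi_S)(\hat\phi_{S'}-\phi_{S'})$ for some separated pair. Since $\phi\in\mathcal K$, we may take $\zeta=\phi$ in (5). This gives

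$$E_P[\hat\psi(X)]+\langle\kappa,\hat c_A\rangle-\langle\hat\psi,\hat c_V\rangle-\theta=\langle\hat\psi,r_V\rangle-\langle\kappa,r_A\rangle .$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 4.2.** Let $\hat{\mathcal I}$ be defined as $\mathcal I$, with $(\hat D_V,\hat p)$ in place of $(D_V,p)$. Equation (5) reads

$$\langle\hat{\mathcal I}\hat\xi,\zeta\rangle=\langle\kappa,\hat D_A\zeta\rangle-\langle a,\hat D_V\zeta\rangle\quad\text{for all }\zeta\in\mathcal K .$$

By Assumption 4.1(i), $\hat p$ converges to $p$ uniformly, and $\hat D_A$, $\hat D_V$, and $\hat{\mathcal I}$ converge in operator norm, all in probability. Since $\mathcal I$ is invertible, (5) has a unique solution with probability tending to one, and $\|\hat\psi-\psi\|=o_P(1)$.

Condition on the half of the sample that produced $\hat\psi$. By Chebyshev's inequality, the centered average of $\hat\psi-\psi$ over the other half is $o_P(n^{-1/2})$. By Lemma 4.1 and Assumption 4.1(ii), the conditional bias is also $o_P(n^{-1/2})$. Averaging the two halves gives the expansion.

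If $a=0$, then $\psi=D_V(\mathcal I^{-1}b)/p$, which proves (i). If $\kappa=0$, then $\psi-a\in T$, and (5) states that $\psi$ is orthogonal to $T$ in $L^2(P)$. This proves (ii). ∎

## A.3 Proofs for Section 5

**Proof of Lemma 5.1.** A bounded operator on $L^1(\mu_v)$ acts boundedly on coordinate $v$ of $L^1(\mu)$. Its adjoint acts on a product function through the factor $f_v$. Every operator below is built from such adjoints by sums and compositions, and so is weak* continuous. Each $K_A$ is also weak* continuous.

*Step 1: Hoeffding coordinates.* Write $q=\sum_Am_A$, where $m_A=\prod_{v\in A}(I-E_v)q_A\in\mathcal B_A$ and $m_\emptyset=1$. Then $q_A=\sum_{B\subseteq A}m_B$. These two formulas show that (2) holds if and only if $m_A=\prod_{C\in\mathcal C(A)}m_C$ for every $A$. Hence $Q\mapsto(m_C)$ is a homeomorphism onto the open subset of $\prod_C\mathcal B_C$ on which $\sum_A\prod_{C\in\mathcal C(A)}m_C$ is bounded away from zero.

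*Step 2: Moving signs to children.* Fix a connected set $C$. For $v\in H(C)$, put $N_v=I-E_v$. For $v\in C\setminus H(C)$, take $\lambda_v^\pm$ from the proof of Lemma 3.2(iii) and put

$$N_vf=f-\tfrac12(\lambda_v^++\lambda_v^-)E_vf,\qquad O_vf=\tfrac12(\lambda_v^+-\lambda_v^-)E_vf .$$

Both operators produce functions with mean zero in coordinate $v$. For functions of $R_v$ they satisfy

$$K_vN_vf_v+s_vK_vO_vf_v=K_vf_v. \tag{A.5}$$

Let $M_v$ be the operator in (A.4), acting on the coordinate of a chosen child of $v$ in $C$. Composing the $M_v$ in any fixed order, define

$$\Gamma_C=\sum_{B\subseteq C\setminus H(C)}\ \prod_{v\in B}M_v\ \prod_{v\in B}O_v\prod_{v\in C\setminus B}N_v .$$

The output of $\Gamma_C$ has mean zero in each coordinate of $C$. A function that already has this property is left unchanged, since each $O_v$ annihilates it and each $N_v$ fixes it. For a product function $f$ of $R_C$, equations (A.4) and (A.5) and Lemma A.1(i) give

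$$K_C\Gamma_Cf=K_C\prod_{v\in H(C)}(I-E_v)f .$$

This identity extends to all bounded $f$ by weak* continuity.

Set $\beta_C=\Gamma_Cq_C$. By (A.3), $\phi_S=K_S\beta_S$ for intrinsic $S$. Moreover,

$$\beta_C=m_C+\sum_{B\subsetneq C}\Gamma_Cm_B .$$

The sum is a continuous polynomial in the $m_{C'}$ with $C'\subsetneq C$. So $(m_C)\mapsto(\beta_C)$ can be inverted recursively, and it is a homeomorphism of $\prod_C\mathcal B_C$.

*Step 3: Expectations.* On $L^\infty(\mu)=\bigoplus_B\mathcal B_B$, define

$$\Gamma=\sum_{A\subseteq V}\Big(\prod_{C\in\mathcal C(A)}\Gamma_C\Big)E_{V\setminus A}.$$

If $f\in\mathcal B_B$, only the sets $A\supseteq B$ contribute to $\Gamma f$. The term $A=B$ equals $f$, and every other term lies in its space $\mathcal B_A$. Hence $\Gamma-I$ is nilpotent. It follows that $\Gamma^{-1}$ is a polynomial in $\Gamma$, and so is the adjoint of a bounded operator $G$ on $L^1(\mu)$.

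For $Q\in\mathcal Q$, condition (2) gives $\Gamma q=\sum_A\prod_{C\in\mathcal C(A)}\beta_C$. Since $E_Q[g]=E_\mu[Gg\cdot\Gamma q]$, we obtain (6). ∎

**Proof of Theorem 5.1.** Suppose $Q$ and $Q'$ induce the same $P$. The functional $E_Q-E_{Q'}$ vanishes on $\mathcal R$ and is $\tau$-continuous, so it vanishes on the $\tau$-closure of $\mathcal R$. This proves sufficiency.

For necessity, let $\mathcal N_C$ be the kernel of $K_C$ in $\mathcal B_C$ if $C$ is intrinsic, and let $\mathcal N_C=\mathcal B_C$ otherwise. By Lemmas 3.1 and 5.1, two members of $\mathcal Q$ induce the same $P$ exactly when their coordinates $\beta_C$ differ by elements of $\mathcal N_C$. Consider the following condition, imposed for all $A$ and all choices of $\beta_C\in\mathcal B_C$:

$$E_\mu\Big[Gg\prod_{C\in\mathcal C(A)}\beta_C\Big]=0\quad\text{whenever some factor $\beta_C$ lies in $\mathcal N_C$.} \tag{A.6}$$

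Suppose first that (A.6) fails, for a set $A$ and a factor $\delta\in\mathcal N_C$. The right side of (6) is affine in $\beta_C$. Its slope in the direction $\delta$ is a continuous polynomial in the other coordinates. This polynomial is nonzero. Indeed, after the coordinates outside $\mathcal C(A)$ are set to zero, the term for $A$ is its homogeneous part of highest degree.

A nonzero polynomial cannot vanish on a nonempty open set. The slope is therefore nonzero on an open dense subset of $\mathcal Q$. At any point of that subset, a small step in the direction $\delta$ stays in $\mathcal Q$, preserves $P$, and changes $E_Q[g]$.

It remains to show that (A.6) places $g$ in the $\tau$-closure of $\mathcal R$. Fix $Q^1,\dots,Q^k\in\mathcal Q$, and let $\mathcal E_C$ be the span of their coordinates $\beta_C$. Extend a basis of $\mathcal E_C\cap\mathcal N_C$ to a basis of $\mathcal E_C$ by adding vectors $e_{C,j}$. Vectors are added only for intrinsic $C$, and their images $K_Ce_{C,j}$ are linearly independent.

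Choose bounded $\kappa_{C,j}$ with $\langle\kappa_{C,j},K_Ce_{C,j'}\rangle=1\{j=j'\}$. For each $Q^i$, the coefficient of $e_{C,j}$ in $\beta_C$ is then $\langle\kappa_{C,j},\phi_C\rangle$. Now expand (6) in these bases. By (A.6), every term that contains a basis vector from $\mathcal N_C$ vanishes. Hence $E_{Q^i}[g]$ is a linear combination of the products

$$\prod_{C\in\mathcal C(A)}\langle\kappa_{C,j_C},\phi_C\rangle,\qquad A\text{ recoverable},$$

with coefficients that do not depend on $i$. By (4),

$$\langle\kappa,\phi_C\rangle=\sum_{B\subseteq H(C)}(-1)^{|B|}E_Q[\Upsilon_{C\setminus B}(\kappa\pi_B)].$$

Together with (2), this shows that each such product is the expectation of a fixed element of $\mathcal R$. So some $g'\in\mathcal R$ satisfies $E_{Q^i}[g']=E_{Q^i}[g]$ for every $i$. Every $\tau$-neighborhood of $g$ therefore meets $\mathcal R$. ∎

## References

Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *Journal of Machine Learning Research* 23.

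Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica* 86.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *Journal of the Royal Statistical Society, Series B* 70.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.

Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25.

Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

Guo, A., et al. (2025). Causal inference with the "napkin graph." arXiv preprint.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

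Jung, Y., Tian, J. and Bareinboim, E. (2021). Estimating identifiable causal effects through double machine learning. *Proceedings of AAAI* 35.

Maiti, A., Plečko, D. and Bareinboim, E. (2025). Counterfactual identification under monotonicity constraints. *Proceedings of AAAI* 39.

Navjeevan, M., Pinto, R. and Santos, A. (2023). Identification and estimation in a class of potential outcomes models. arXiv preprint.

Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21.

Sachs, M. C., Gabriel, E. E., Evans, R. J. and Sjölander, A. (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.

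Shpitser, I. and Pearl, J. (2008). Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research* 9.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *Proceedings of UAI* 18.
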